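# Sign Design for the Sign-Perturbed Sums Method: One Table for All Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method builds exact confidence regions for linear regression from random signs. An unlucky draw makes the region elongated or unbounded. We ask whether the signs can be chosen once, from the regressors, so that this never happens as the data accumulate. We prove that every regressor sequence has such a table of signs. Let $h_n$ be the largest leverage at sample size $n$, and let $m$ be the number of sums. With this table SPS remains exact. Whenever $h_n\log m$ is below an absolute constant, the region lies between two concentric ellipsoids whose radii have ratio $1+O(\sqrt{h_n\log m})$, for every noise realization and in every dimension. Neither factor under the square root can be improved on its own. The main step is a self-normalized Kadison–Singer theorem that holds for all partial sums at once, without logarithmic loss.

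**Keywords:** linear regression, confidence regions, sample complexity, Kadison–Singer problem, prefix discrepancy

## 1. Introduction

Finite-sample system identification aims at uncertainty statements that are valid for the data at hand. SPS [1] is a standard example. If the noises are independent and symmetric, it returns a region around the least squares (LS) estimate that contains the true parameter with exactly the prescribed probability. Its asymptotic size and shape were studied in [2].

Szentpéteri and Csáji [3] bounded the diameter of the region for finite samples, and later treated outer ellipsoids [4] and ridge regression [5]. The analysis in [3] depends on a matrix $K$, the sign-perturbed Gram matrix of the whitened regressors, whose norm must stay away from one. Under a coherence assumption with constants $\kappa$ and $\rho$, their bound for the region of level $1-q/m$ holds with probability $1-\delta$ once

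$$n^\rho> 2\kappa d^2\ln\big(4d(m-q)/\delta\big). \tag{1}$$

Here $n$ is the sample size and $d$ is the dimension. With independent signs some dependence on $\delta$ is unavoidable, because at every sample size the region is the whole space with positive probability.

However, $K$ does not involve the noise. It depends only on the regressors and on signs that the user generates. This suggests a question: *can one fix a table of signs that keeps SPS exact and makes $K$ small at every sample size?*

Selecting the signs is an old idea. Hartigan [7] used groups of subsamples. Koning and Hemerik [8] chose subgroups to improve the power of tests of a scalar location parameter, and their "leak" is $K$ for $d=1$. Carè [6] characterized the boundedness of SPS regions and pointed out that refined algorithms can guarantee it. We seek a quantitative guarantee in arbitrary dimension.

For one sample size and $m=2$, the question is Weaver's form [9] of the Kadison–Singer problem, solved by Marcus, Spielman and Srivastava [10]. Proofs based on potential functions have appeared recently [11–13]. For one sample size and general $m$, an answer can be deduced from Kathuria's higher-rank theorem [12]. Applying that theorem to $N$ partial sums at once costs a factor $\sqrt{\log N}$. The prefix bound of Akbas and Sra [14, Appendix A.3] also contains a logarithm of $N$, and it reorders the terms. Our bound has no such factor, keeps the given order, and normalizes each partial sum by its own Gram matrix.

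The main contributions are as follows.

1. For every regressor sequence, we prove that one sign table gives $\|K\|=O(\sqrt{h_n\log m})$ for all $n$ and all $m$. In particular, Weaver's bound holds for all partial sums simultaneously, up to an absolute constant.
2. SPS with this table is exact and nearly ellipsoidal for every noise realization. Condition (1) is replaced by $n^\rho\gtrsim\kappa d\log m$, which does not involve $\delta$.
3. We give lower bounds. For $q=1$, the leverage condition is optimal up to a constant among all methods that return bounded regions.

Section 2 states the problem and Section 3 describes the algorithm. Section 4 contains the main results, Section 5 examines their sharpness, and Section 6 concludes. Two lemmas are proved in the appendices.

## 2. Problem Setting

### 2.1 Data Generation

The observations are

$$Y_t=\varphi_t^{\mathrm T}\theta^*+W_t,\qquad t=1,2,\dots,$$

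with $\varphi_t,\theta^*\in\mathbb R^d$. The horizon may be finite or infinite. Let $\Phi_n$ have rows $\varphi_1^{\mathrm T},\dots,\varphi_n^{\mathrm T}$, let $R_n\doteq\Phi_n^{\mathrm T}\Phi_n$, and let $\mathcal N\doteq\{n:R_n\succ0\}$. For $n\in\mathcal N$, the LS estimate is denoted by $\hat\theta_n$ and the largest leverage by

$$h_n\doteq\max_{t\le n}\varphi_t^{\mathrm T}R_n^{-1}\varphi_t\in[d/n,\,1].$$

The coherence used in [3] equals $nh_n/d$. For a sign sequence $g=(g_t)$, put

$$K_n(g)\doteq R_n^{-1/2}\Big(\sum_{t=1}^n g_t\varphi_t\varphi_t^{\mathrm T}\Big)R_n^{-1/2}.$$

This matrix is orthogonally similar to the matrix $K$ of [3], and $\|K_n(g)\|\le1$. Matrix norms are spectral norms, $[N]\doteq\{1,\dots,N\}$, and sign sequences are multiplied entrywise.

### 2.2 Assumptions

**A1.** *The noises $\{W_t\}$ are independent, and each is symmetric about zero.*

**A2.** *The regressors are deterministic, and the whole sequence is available when the signs are chosen.*

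A2 holds, for example, for a finite impulse response system with a planned input. The next assumption collects conditions from [3] and is used only in Corollary 1.

**A3.** *Each $W_t$ is $\sigma$-subgaussian. There are $\lambda_0,\kappa>0$ and $0<\rho\le1$ such that $R_n\succeq n\lambda_0I$ and $h_n\le\kappa d\,n^{-\rho}$ for all $n\ge d$.*

We do not need every $d$ regressors to be linearly independent.

## 3. SPS with a Sign Table

Fix integers $m>q>0$, and put $p\doteq1-q/m$ and $k\doteq\lceil\log_2m\rceil$. A *sign table* is a deterministic list of sign sequences $\beta_0,\beta_1,\dots$, called its rows. Only the initialization of SPS is changed.

**Algorithm 1 (initialization, run once for all $n$).**

1. Draw $\iota$ uniformly from $\{0,\dots,m-1\}$, independently of the noise.
2. Let $\alpha_0$ be the all-one sequence. Let $\alpha_1,\dots,\alpha_{m-1}$ be the products $\beta_\iota\beta_j$ with $0\le j<m$ and $j\ne\iota$.
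3. Draw an independent uniform ordering of $\{0,\dots,m-1\}$ to break ties.

**Algorithm 2 (indicator of $\theta$ at sample size $n\in\mathcal N$).**

1. For $0\le i<m$, compute $S_i(\theta)\doteq R_n^{-1/2}\sum_{t\le n}\alpha_{i,t}\varphi_t(Y_t-\varphi_t^{\mathrm T}\theta)$.
2. Accept $\theta$ if at least $q$ of the numbers $\|S_i(\theta)\|$, $i\ge1$, rank above $\|S_0(\theta)\|$.

The accepted parameters form the region $\mathcal C_{p,n}$. Our sums are $\sqrt n$ times those of [3], which does not affect the ranks. The random choice of a reference row is a known device from permutation testing [15]. It gives exactness for any table.

**Theorem 1.** *Under A1 and A2, $\mathbb P(\theta^*\in\mathcal C_{p,n})=p$ for every sign table and every $n\in\mathcal N$.*

*Proof.* Let $W'_t\doteq\beta_{\iota,t}W_t$. By A1, the conditional law of $W'$ given $\iota$ does not depend on $\iota$, so the two are independent. Up to relabelling, the numbers $\|S_i(\theta^*)\|$ are

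$$Z_j\doteq\Big\|R_n^{-1/2}\sum_{t\le n}\beta_{j,t}\varphi_tW_t'\Big\|,\qquad0\le j<m,$$

and the reference is $Z_\iota$. The relabelled tie-breaking order is still uniform and independent of $(\iota,W')$. Hence the rank of $Z_\iota$ is uniform on $[m]$. ∎

## 4. Sample Complexity of SPS with Designed Signs

We measure the quality of a table at sample size $n$ by

$$\varepsilon_n\doteq\max_{0\le i<j<m}\|K_n(\beta_i\beta_j)\|.$$

Our main theorem places no condition on the regressors.

**Theorem 2.** *Let $C_0\doteq2^{20}$. For every $d$ and every finite or infinite sequence $\{\varphi_t\}$ in $\mathbb R^d$, there is a sign table such that*

$$\varepsilon_n\le C_0\sqrt{h_n\lceil\log_2m\rceil}\qquad\text{for all }n\in\mathcal N\text{ and all }m\ge2. \tag{2}$$

We first derive the consequences. Let $r_n$ be the $q$th largest of $\|S_1(\hat\theta_n)\|,\dots,\|S_{m-1}(\hat\theta_n)\|$, and write $\|\theta\|_{R_n}\doteq\|R_n^{1/2}\theta\|$.

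**Theorem 3.** *The following statements hold for any sign table.*

*(a) For every realization and every $n\in\mathcal N$ with $\varepsilon_n<1$,*

$$\Big\{\theta:\|\theta-\hat\theta_n\|_{R_n}<\frac{r_n}{1+\varepsilon_n}\Big\}\subseteq\mathcal C_{p,n}\subseteq\Big\{\theta:\|\theta-\hat\theta_n\|_{R_n}\le\frac{r_n}{1-\varepsilon_n}\Big\}.$$

*(b) Assume A1 and A2. Let $b_n\in[0,\infty]$ be constants such that, with probability at least $1-\delta$, $\|\hat\theta_n-\theta^*\|_{R_n}\le b_n$ for all $n\in\mathcal N$. Then, with probability at least $1-m\delta$,*

$$\sup_{\theta\in\mathcal C_{p,n}}\|\theta-\hat\theta_n\|_{R_n}\le\frac{1+\varepsilon_n}{1-\varepsilon_n}\,b_n\qquad\text{for all }n\in\mathcal N\text{ with }\varepsilon_n<1.$$

*Proof.* With $u\doteq R_n^{1/2}(\hat\theta_n-\theta)$, we have

$$S_0(\theta)=u,\qquad S_i(\theta)=S_i(\hat\theta_n)+K_n(\alpha_i)u. \tag{3}$$

If $\theta$ is accepted, then $\|u\|\le\|S_i(\hat\theta_n)\|+\varepsilon_n\|u\|$ for at least $q$ indices $i\ge1$. Thus $(1-\varepsilon_n)\|u\|\le r_n$. If $(1+\varepsilon_n)\|u\|<r_n$, then $\|S_i(\theta)\|>\|u\|$ for at least $q$ indices, so $\theta$ is accepted. This proves (a).

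As a process in $n$, each $S_i(\theta^*)$ has the same law as $S_0(\theta^*)=R_n^{1/2}(\hat\theta_n-\theta^*)$. With probability at least $1-m\delta$, all $m$ processes therefore have norm at most $b_n$ for all $n$. On this event, (3) at $\theta=\theta^*$ gives $r_n\le(1+\varepsilon_n)b_n$. Now apply (a). ∎

With the table of Theorem 2, part (b) transfers any bound on the normalized LS error to the whole region, uniformly in time and without moment assumptions. In the subgaussian setting of [3] we obtain the following.

**Corollary 1.** *Assume A1–A3 and use the table of Theorem 2. If $n\ge d$ and $n^\rho\ge4C_0^2\kappa dk$, then $\varepsilon_n\le C_0\sqrt{\kappa dk/n^\rho}\le1/2$ and the region is always bounded. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{\theta_1,\theta_2\in\mathcal C_{p,n}}\|\theta_1-\theta_2\|\le\frac{2\sigma\big(\sqrt d+\sqrt{2\ln(m/(q\delta))}\big)}{(1-\varepsilon_n)\sqrt{n\lambda_0}}.$$

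*Proof.* Let $w\doteq(W_1,\dots,W_n)^{\mathrm T}$. Given $\iota$, we have $S_i(\hat\theta_n)=Aw$ for the deterministic matrix

$$A=R_n^{-1/2}\Phi_n^{\mathrm T}\operatorname{diag}(\alpha_{i,1},\dots,\alpha_{i,n})(I-\Phi_nR_n^{-1}\Phi_n^{\mathrm T}).$$

It has norm at most one and rank at most $d$. Put $\Sigma=A^{\mathrm T}A$. For independent centered $\sigma$-subgaussian coordinates and $x>0$, the inequality of [16] states that

$$\mathbb P\Big(\|Aw\|^2>\sigma^2\big(\operatorname{tr}\Sigma+2\sqrt{x\operatorname{tr}\Sigma^2}+2x\|\Sigma\|\big)\Big)\le e^{-x}.$$

So $\|S_i(\hat\theta_n)\|$ exceeds $\sigma(\sqrt d+\sqrt{2x})$ with probability at most $e^{-x}$. By Markov's inequality, this happens for $q$ or more indices with probability at most $me^{-x}/q$. Take $x=\ln(m/(q\delta))$ and use Theorem 3(a). ∎

In particular, all moments of the diameter are finite. With independent signs even its mean is infinite, for every $n$.

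Theorem 2 also contains a statement about partial sums that does not involve regression.

**Corollary 2.** *Suppose that $\sum_{t\le N}v_tv_t^{\mathrm T}\preceq I$ and $\|v_t\|^2\le\eta$ for all $t$, where $\eta>0$. Then there are signs $x_t$ with*

$$\max_{n\le N}\Big\|\sum_{t\le n}x_tv_tv_t^{\mathrm T}\Big\|\le3C_0\sqrt\eta.$$

*Proof.* Let $r=\lceil1/\eta\rceil$, and place $r$ copies of each $e_i/\sqrt r$ before the $v_t$. For this sequence $R_{rd}=I$. For $n\ge rd$ we have $I\preceq R_n\preceq2I$ and $h_n\le\eta$. Apply (2) with $m=2$, and subtract the signed sum of the first $rd$ terms. ∎

**Proof of Theorem 2.** We first replace the constraints for all sample sizes by a few ordinary balancing problems at each leverage scale. We then solve these problems with one sign sequence. Next we sum the resulting bounds, and finally we build the table.

*Step i)* Fix a finite horizon $N$. Call vectors $v_1,\dots,v_N$ in a finite-dimensional Euclidean space an *$\eta$-frame* if $\sum_tv_tv_t^{\mathrm T}\preceq I$ and $\|v_t\|^2\le\eta$ for all $t$. The *imbalance* of $g\in\{\pm1\}^N$ on this frame is

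$$\Delta(g)\doteq\Big\|\sum_{t\le N}g_tv_tv_t^{\mathrm T}\Big\|.$$

For an integer $j\ge0$, let $\mathcal N_j\doteq\{n\in\mathcal N:n\le N,\ h_n\le4^{-j}\}$.

**Lemma 1.** *Suppose that $\mathcal N_j\neq\emptyset$. For each $\gamma\in\{1,2,4,\dots,2^j\}$ there is an $(8\gamma4^{-j})$-frame, with imbalance $\Delta_{j,\gamma}$, such that every $g\in\{\pm1\}^N$ satisfies*

$$\max_{n\in\mathcal N_j}\|K_n(g)\|\le2^{1-j}+35\sum_\gamma\frac{\Delta_{j,\gamma}(g)}{\gamma}.$$

The proof is in Appendix A. We will make $\Delta_{j,\gamma}$ of order $\sqrt\gamma\,2^{-j}$. The weights $1/\gamma$ then make the sum geometric, which is why no logarithm is lost.

*Step ii)* The number of frames grows with the horizon, and each must be balanced at its own scale. The next lemma does this.

**Lemma 2.** *Consider finitely many $\eta_\ell$-frames, $\ell\in\mathcal L$, with imbalances $\Delta_\ell$, where $\eta_\ell>0$ and $\sum_\ell\eta_\ell^{1/4}\le3$. Let $k\ge1$, and let $\mathcal G\subseteq\{\pm1\}^N$ satisfy $1\le|\mathcal G|\le2^{k-1}$. Then there is $x\in\{\pm1\}^N$ such that*

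$$\Delta_\ell(gx)\le300\sqrt{k\eta_\ell}\qquad\text{for all }\ell\in\mathcal L,\ g\in\mathcal G.$$

The proof is in Appendix B. We apply the lemma to all frames of Lemma 1 with $j\ge20$. There are finitely many, since $h_n\ge d/N$. The summability condition holds because

$$\sum_{j\ge20}\sum_{i=0}^j\big(8\cdot2^{i-2j}\big)^{1/4}\le\frac{8^{1/4}\,2^{-5}}{(1-2^{-1/4})^2}<3.$$

*Step iii)* Let $x$ be the resulting sequence. Take $g\in\mathcal G$ and $n\in\mathcal N$ with $n\le N$. If $h_n>4^{-20}$, then $\|K_n(gx)\|\le1\le C_0\sqrt{kh_n}$. Otherwise, choose $j\ge20$ with $4^{-j-1}<h_n\le4^{-j}$. The two lemmas give

$$\|K_n(gx)\|\le2^{-j}\Big(2+35\cdot300\sqrt{8k}\sum_{i\ge0}2^{-i/2}\Big)\le2^{17-j}\sqrt k\le2^{18}\sqrt{kh_n}.$$

In both cases,

$$\|K_n(gx)\|\le C_0\sqrt{kh_n}. \tag{4}$$

Now let the horizon be infinite, and let $\mathcal G$ consist of infinite sequences. The sets of $x\in\{\pm1\}^{\mathbb N}$ that satisfy (4) for all $g\in\mathcal G$ and $n\le N$ are nonempty, closed and decreasing in $N$. By compactness, one $x$ works for all $n\in\mathcal N$.

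*Step iv)* Let $\beta_0$ be the all-one sequence. For $k=1,2,\dots$, obtain $x$ from Step iii) with $\mathcal G=\{\beta_i:i<2^{k-1}\}$, and put $\beta_{2^{k-1}+i}\doteq\beta_ix$ for $i<2^{k-1}$.

Then $\beta_i\beta_j=\beta_{i\oplus j}$, where $\oplus$ is bitwise addition modulo two. If $i<j<m$, then $0<i\oplus j<2^{\lceil\log_2m\rceil}$. Thus $\beta_{i\oplus j}$ was created at a stage $k\le\lceil\log_2m\rceil$, and (4) gives (2). ∎

**Remark 1.** If $m$ is a power of two, the list of perturbations in Algorithm 1 does not depend on $\iota$, apart from its order. The method is then deterministic except for tie-breaking.

## 5. Sharpness and Comparison with Random Signs

Call the regressors *$r$-replicated* if $n=rd$ and each coordinate vector occurs $r$ times. In this case $h_n=1/r$.

**Proposition 1.**

*(a) For each $d\ge3$ there are regressors with $h_n=2/(d-1)$ such that $\|K_n(g)\|\ge\sqrt{h_n/8}$ for every $g$.*

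*(b) For $k$-replicated regressors, where $k=\lceil\log_2m\rceil$, every table has $\varepsilon_n=1=\sqrt{kh_n}$.*

*(c) Consider any confidence region, possibly randomized, for $r$-replicated regressors. Suppose that it has coverage at least $p$ and is almost surely bounded, for every $\theta^*$ and all bounded continuous noises satisfying A1. Then $h_n\le1/\log_2(1/(1-p))$.*

*Proof.* (a) Take the vectors $e_i+e_j$ with $i<j$. By symmetry $h_n=d/n=2/(d-1)$, and $\|R_n\|=2(d-1)$. Every off-diagonal entry of the signed Gram matrix is $\pm1$, so its norm is at least $\sqrt{d-1}$. Hence $\|K_n(g)\|\ge1/(2\sqrt{d-1})$.

(b) Since $m>2^{k-1}$, two rows agree up to a global sign on the $k$ occurrences of $e_1$. Their product $g$ satisfies $K_n(g)e_1=\pm e_1$.

(c) This is the classical sign-test argument. Let $U_t$ be independent and uniform on $[-1,1]$, and let $\zeta_t$ be independent fair signs. Take $\theta^*=Le_1$. Let $W_t=U_t+L\zeta_t$ when $\varphi_t=e_1$, and $W_t=U_t$ otherwise.

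With probability $2^{-r}$, all $r$ relevant signs are negative and the outputs equal $(U_t)$. These are valid data for the parameter $0$, so the region computed from them is almost surely bounded. It therefore misses $Le_1$ with probability tending to one as $L\to\infty$. Hence $1-p\ge2^{-r}$. ∎

Parts (a) and (b) show that neither $\sqrt{h_n}$ nor $\sqrt{\log m}$ in (2) can be replaced by a function of smaller order while the other is kept. We do not claim a matching lower bound for every pair $(h_n,m)$. For $q=1$, part (c) shows that no method can weaken the condition $h_n\lesssim1/\log m$ by more than a constant factor.

Independent signs fail to satisfy (2) in two ways.

- *Dimension.* For $r$-replicated regressors, $\mathbb P(\|K_n(g)\|=1)=1-(1-2^{1-r})^d$. Making this at most a small $\delta$ requires $n\gtrsim d\log(d/\delta)$.
- *Time.* Let $d=1$ and $\varphi_t=a^t$ with $a>1$. Then $h_n\to1-a^{-2}$, which can be arbitrarily small. A run of $L$ positive signs ending at time $n$ gives $K_n(g)\ge1-2a^{-2L}$. So $\limsup_nK_n(g)=1$ almost surely.

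**Remark 2.** Boundedness alone does not need a large constant. If $h_{n_0}\le1/(k+1)$, then some table has $\varepsilon_n<1$ for all $n\ge n_0$. By Proposition 1(b), $1/k$ would not suffice.

To see this, recall Edmonds' theorem [17]: a list of vectors contains $k+1$ disjoint bases if every subspace $V$ misses at least $(k+1)(d-\dim V)$ of them. The projections of the first $n_0$ whitened regressors onto $V^\perp$ have total squared norm $d-\dim V$. Each contributes at most $h_{n_0}$, so the condition holds. Take the $2^k$ rows that are constant on each of the first $k$ bases and positive elsewhere. A product $g$ of two distinct rows is positive on one basis and negative on another. Hence $I\pm K_n(g)\succ0$.

## 6. Conclusion

For every regressor sequence, one table of signs keeps SPS exact and controls the shape of its regions at all sample sizes. The bound depends only on the current leverage and the number of sums. It follows from a Kadison–Singer theorem for all self-normalized partial sums.

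Theorem 2 is an existence result. Its constant is far too large for numerical use, its table depends on future regressors, and we have not proved that the table can be found efficiently. Theorems 1 and 3 hold for every table, however, and $\varepsilon_n$ can be computed before any output is observed. A table found by numerical search can therefore be certified directly. Efficient constructions with moderate constants remain open.

## Appendix A. Proof of Lemma 1

A partial sum cuts off the signal $\varphi_t^{\mathrm T}a$ abruptly at time $n$. We instead let the parameter $a$ decay after time $n$, under a continuous-time recursive LS flow with feedback gain $\gamma$. The usual energy identity of this flow gives estimates that do not depend on the dimension. Notation in each appendix is local.

*Step i) The system.* Write $\eta=4^{-j}$ and $\mathcal N_j=\{n_1<\dots<n_B\}$, and put $n_0=0$. Block $b$ consists of the indices $n_{b-1}<t\le n_b$. For $s\in(b-1,b]$, let $\Psi(s)$ be the matrix whose rows are the $\varphi_t^{\mathrm T}$ of block $b$. Define

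$$G(s)\doteq R_{n_1}+\int_0^s\Psi^{\mathrm T}\Psi\ \succ0.$$

For $b\in[B]$ and $0<u\le1$,

$$G(b)\preceq2R_{n_b},\qquad G(b-1+u)\succeq uR_{n_b}. \tag{A.1}$$

A *trajectory* $X$ is specified by an initial state $f(0)\in\mathbb R^d$ and a square integrable input $\xi$ on $[0,B]$. Here $\xi(s)$ has one entry for each row of $\Psi(s)$. The state $f$ and the output $y$ are given by

$$\dot f=G^{-1}\Psi^{\mathrm T}\xi,\qquad y=\Psi f.$$

Trajectories form a vector space. The energy $E\doteq f^{\mathrm T}Gf$ satisfies, almost everywhere,

$$\dot E=\|y\|^2+2y^{\mathrm T}\xi. \tag{A.2}$$

For $\gamma\ge1$, define the Hilbert norm

$$\|X\|_\gamma^2\doteq\frac{E(0)}\gamma+\int_0^B\Big(\|y\|^2+\frac{\|\xi\|^2}{\gamma^2}\Big).$$

It is nonincreasing in $\gamma$. Since $2y^{\mathrm T}\xi\le\gamma\|y\|^2+\|\xi\|^2/\gamma$, identity (A.2) yields

$$E(s)\le2\gamma\|X\|_\gamma^2\qquad\text{for all }s. \tag{A.3}$$

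*Step ii) The frames.* For $t$ in block $b$, let

$$L_t(X)\doteq\int_{b-1}^b\varphi_t^{\mathrm T}f(s)\,ds.$$

Put $L_t\doteq0$ for $t>n_B$. By Cauchy–Schwarz,

$$\sum_{t\text{ in block }b}L_t(X)^2\le\int_{b-1}^b\|y\|^2. \tag{A.4}$$

Hence $\sum_tL_t(X)^2\le\|X\|_\gamma^2$.

For $t$ in block $b$, (A.1) gives $\varphi_t^{\mathrm T}G(b-1+u)^{-1}\varphi_t\le\eta/u$. Together with (A.3), this implies

$$|L_t(X)|\le\sqrt{2\gamma}\,\|X\|_\gamma\int_0^1\sqrt{\eta/u}\,du=\sqrt{8\gamma\eta}\,\|X\|_\gamma.$$

The vectors representing $L_1,\dots,L_N$ in the inner product of $\|\cdot\|_\gamma$ thus form an $(8\gamma\eta)$-frame in their span. Let $\Delta_{j,\gamma}$ be its imbalance.

Fix $g$. The symmetric bilinear form $\mathcal B(X,X')\doteq\sum_tg_tL_t(X)L_t(X')$ does not depend on $\gamma$. For each $\gamma$ it satisfies

$$|\mathcal B(X,X')|\le\Delta_{j,\gamma}(g)\,\|X\|_\gamma\|X'\|_\gamma. \tag{A.5}$$

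*Step iii) Test trajectories.* Fix $n=n_b$ and $a\in\mathbb R^d$ with $a^{\mathrm T}R_na=1$. We define trajectories $X_\gamma$ and $\tilde X_\gamma$, both with $f(b)=a$, by solving the closed-loop equation forwards and backwards from $b$:

- on $(b,B]$, both use $\xi=-\gamma y$;
- on $[0,b]$, $X_\gamma$ uses $\xi=0$ and $\tilde X_\gamma$ uses $\xi=\gamma y$.

By (A.1), $E(b)\le2$. On $(b,B]$, (A.2) gives $\dot E=-(2\gamma-1)\|y\|^2\le-\gamma\|y\|^2$. Therefore

$$\int_b^B\|y\|^2\le2/\gamma, \tag{A.6}$$

and this interval contributes at most $4/\gamma$ to the squared $\gamma$-norm of either trajectory.

For $\tilde X_\gamma$, (A.2) also gives $E(0)+(2\gamma+1)\int_0^b\|y\|^2\le2$. The remaining terms of its squared norm therefore total at most $2/\gamma$. For $X_1$, the remaining terms total $E(0)+\int_0^b\|y\|^2=E(b)\le2$. Consequently,

$$\|\tilde X_\gamma\|_\gamma^2\le6/\gamma,\qquad\|X_1\|_1^2\le6. \tag{A.7}$$

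*Step iv) Telescoping.* Let $\gamma\ge2$ and $D\doteq X_\gamma-X_{\gamma/2}$. The state and input of $D$ vanish on $[0,b]$. Hence $\mathcal B(D,X)$ depends only on the restriction of $X$ to $(b,B]$, and

$$\mathcal B(X_\gamma,X_\gamma)-\mathcal B(X_{\gamma/2},X_{\gamma/2})=\mathcal B(D,X_\gamma+X_{\gamma/2})=\mathcal B(D,\tilde X_\gamma+\tilde X_{\gamma/2}).$$

On $(b,B]$, $D$ agrees with $\tilde X_\gamma-\tilde X_{\gamma/2}$, so $\|D\|_\gamma\le\|\tilde X_\gamma-\tilde X_{\gamma/2}\|_\gamma$. By (A.7) and the monotonicity of the norms,

$$\|\tilde X_\gamma\pm\tilde X_{\gamma/2}\|_\gamma\le(1+\sqrt2)\sqrt{6/\gamma}.$$

Since $6(1+\sqrt2)^2<35$, (A.5) bounds the absolute value of the difference above by $35\Delta_{j,\gamma}(g)/\gamma$. Also $|\mathcal B(X_1,X_1)|\le6\Delta_{j,1}(g)$. Summing gives

$$|\mathcal B(X_{2^j},X_{2^j})|\le35\sum_\gamma\Delta_{j,\gamma}(g)/\gamma.$$

Finally, $L_t(X_{2^j})=\varphi_t^{\mathrm T}a$ for $t\le n$. By (A.4) and (A.6),

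$$\Big|\mathcal B(X_{2^j},X_{2^j})-\sum_{t\le n}g_t(\varphi_t^{\mathrm T}a)^2\Big|\le2^{1-j}.$$

The supremum of $|\sum_{t\le n}g_t(\varphi_t^{\mathrm T}a)^2|$ over $a^{\mathrm T}R_na=1$ is $\|K_n(g)\|$. This proves the lemma. ∎

## Appendix B. Proof of Lemma 2

We follow the approach of [11, 12], in which a concave reserve offsets the convexity of matrix inversion. Barriers with scalar reserves, and norms of logarithmic order, are used in [13]. To handle many scales at once, we make the required reserve quadratic in the resolvent, and we let an index become inactive in each frame separately.

*Step i) Admissible states.* We may assume $\mathcal L\neq\emptyset$. Denote the frames by $(v_{\ell,t})_{t\le N}$. Replace $\mathcal G$ by $\mathcal G\cup(-\mathcal G)$. Then $|\mathcal G|\le2^k$, and it suffices to bound largest eigenvalues. Set

$$\nu\doteq2k,\quad c\doteq1250k,\quad\omega_\ell\doteq\sqrt{2c\eta_\ell}=50\sqrt{k\eta_\ell},\quad\epsilon\doteq\Big(4N\sum_\ell\omega_\ell\Big)^{-1}.$$

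A *state* consists of:

- a set $T\subseteq[N]$ of free indices;
- a set $\mathcal A\subseteq\mathcal L\times T$ of active pairs, each with $v_{\ell,t}\ne0$;
- a number $\tau\ge0$;
- a point $x\in[-1,1]^N$ with $|x_t|=1$ for $t\notin T$;
- reserves $z\in\mathbb R^{\mathcal A}$.

For $\ell\in\mathcal L$ and $g\in\mathcal G$, define

$$M_{\ell,g}\doteq\tau\omega_\ell I-\sum_ty_{\ell,g,t}\,v_{\ell,t}v_{\ell,t}^{\mathrm T},\qquad
y_{\ell,g,t}\doteq\begin{cases}g_tx_t+z_{\ell,t},&(\ell,t)\in\mathcal A,\\ 1,&t\in T,\ (\ell,t)\notin\mathcal A,\\ g_tx_t,&t\notin T.\end{cases}$$

When these matrices are positive definite, put, for each active pair,

$$a_{\ell,g,t}\doteq v_{\ell,t}^{\mathrm T}M_{\ell,g}^{-1}v_{\ell,t},\qquad u_{\ell,t}\doteq\Big(\sum_ga_{\ell,g,t}^\nu\Big)^{1/\nu},\qquad F_{\ell,t}\doteq\omega_\ell+\frac{c^2u_{\ell,t}^2}{\omega_\ell}.$$

Let $\psi_t\doteq2-x_t^2\in[1,2]$ and $\Gamma_{\ell,t}\doteq\psi_tF_{\ell,t}$. A state is *admissible* if all $M_{\ell,g}\succ0$, if $z\ge\Gamma$ entrywise, and if its *cost* $\tau+\epsilon\sum_{\mathcal A}z_{\ell,t}$ is at most $6$. Lowering a coefficient $y_{\ell,g,t}$ preserves positive definiteness and does not increase any $F$.

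An admissible state exists. Take $T=[N]$, let all pairs with $v_{\ell,t}\ne0$ be active, and set $\tau=5$, $x=0$ and $z_{\ell,t}=4\omega_\ell$. Then $M_{\ell,g}\succeq\omega_\ell I$. Hence $u_{\ell,t}\le2\eta_\ell/\omega_\ell=\omega_\ell/c$ and $\Gamma_{\ell,t}\le4\omega_\ell$. The cost is at most $6$.

Choose an admissible state with $|T|+|\mathcal A|$ minimal. If $T=\emptyset$, then $x$ is a sign vector and $\sum_tg_tx_tv_{\ell,t}v_{\ell,t}^{\mathrm T}\prec6\omega_\ell I$ for all $\ell$ and $g$, which is the claim. Assume from now on that $T\ne\emptyset$. We derive a contradiction.

*Step ii) A state of least cost.* Every $t\in T$ belongs to an active pair, since otherwise we could set $x_t=1$ and remove $t$ from $T$.

Let $\tau_0$ be the value of $\tau$ in the chosen state. Let $\Omega$ be the set of admissible states with the same $T$, $\mathcal A$ and $(x_t)_{t\notin T}$, and with $\tau\ge\tau_0$.

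On $\Omega$ we have $|x_t|<1$ for all $t\in T$, because otherwise $t$ and its pairs could be removed. We also have $z_{\ell,t}<2$ for all active pairs, because otherwise the pair could be made inactive. Neither operation increases a coefficient or the cost, so either would contradict minimality.

Thus $\psi_tF_{\ell,t}<2$ on $\Omega$. The definition of $F$ now gives

$$u_{\ell,t}\le\frac{F_{\ell,t}}{2c},\qquad u_{\ell,t}\le\frac{\sqrt{2\omega_\ell}}c\le\frac{\eta_\ell^{1/4}}{125}. \tag{B.1}$$

The set $\Omega$ is bounded. To see that it is closed, we must exclude that $M_{\ell,g}w=0$ at a limit point for some $w\ne0$. On $\Omega$, every active pair satisfies

$$(v_{\ell,t}^{\mathrm T}w)^2\le a_{\ell,g,t}\,w^{\mathrm T}M_{\ell,g}w,$$

and $a_{\ell,g,t}$ is bounded by (B.1). So $w$ is orthogonal to all active vectors of frame $\ell$. Then $w^{\mathrm T}M_{\ell,g}w$ depends only on $\tau$, increases with $\tau$, and is positive at $\tau_0$. It cannot tend to zero. Hence $\Omega$ is compact.

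Take a minimizer of the cost on $\Omega$. It is a local minimizer subject only to $\Gamma\le z$ and $\tau\ge\tau_0$. Every $\Gamma_{\ell,t}$ has a strictly negative derivative in $\tau$, so the Mangasarian–Fromovitz constraint qualification holds. The Karush–Kuhn–Tucker conditions in $z$ give multipliers $\mu\ge0$ with

$$\mu=\epsilon\mathbf 1+J^{\mathrm T}\mu,\qquad J\doteq\partial\Gamma/\partial z. \tag{B.2}$$

The matrix $J$ is entrywise nonnegative. Therefore $\mu>0$, which forces $z=\Gamma$. Also $J^{\mathrm T}\mu<\mu$ entrywise, so the spectral radius of $J$ is below one.

Keep $\tau$ fixed. By the implicit function theorem, $z=\Gamma(x,z)$ defines a smooth function $z(x)$ of the free coordinates near the minimizer. The sum $\mathbf 1^{\mathrm T}z(x)$ has a local minimum there.

Below, dots denote derivatives at the minimizer along the straight line with direction $(\dot x,\dot z)\in\mathbb R^T\times\mathbb R^{\mathcal A}$. Call the direction *tangent* if $\dot z=\dot\Gamma$. In that case $\dot z$ is a linear function of $\dot x$, and the second derivative of $z(x)$ along $\dot x$ is $(I-J)^{-1}\ddot\Gamma$. By (B.2),

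$$\mu^{\mathrm T}\ddot\Gamma=\epsilon\mathbf 1^{\mathrm T}(I-J)^{-1}\ddot\Gamma\ge0\qquad\text{for every tangent direction.} \tag{B.3}$$

*Step iii) Second derivatives.* Fix an active pair and omit its indices. Along any line,

$$\dot a_g=-v^{\mathrm T}M_g^{-1}\dot M_gM_g^{-1}v,\qquad\ddot a_g=2v^{\mathrm T}M_g^{-1}\dot M_gM_g^{-1}\dot M_gM_g^{-1}v.$$

By Cauchy–Schwarz, $\dot a_g^2\le a_g\ddot a_g/2$. Define

$$w_g\doteq\frac{\partial F}{\partial a_g}=\frac{2c^2}\omega u^{2-\nu}a_g^{\nu-1},\qquad H\doteq\sum_gw_g\ddot a_g.$$

Then $\sum_gw_ga_g\le2F$ and $\sum_gw_g\dot a_g^2/a_g\le H/2$. Since $\nu\ge2$, the Hessian of $F$ in $(a_g)$ is at most $(\nu-1)\operatorname{diag}(w_g/a_g)$. It follows that

$$\dot F^2\le FH,\qquad\ddot F\le\tfrac{\nu+1}2H. \tag{B.4}$$

Using $4|\dot x\dot F|\le F\dot x^2+4\dot F^2/F$ and $\psi\ge1$, we obtain

$$\ddot\Gamma=-2F\dot x^2-4x\dot x\dot F+\psi\ddot F\le-F\dot x^2+\tfrac{\nu+9}2\psi H.$$

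Introduce the quadratic forms

$$\mathcal P(\dot x)\doteq\sum_{\mathcal A}\mu_{\ell,t}F_{\ell,t}\dot x_t^2,\qquad\mathcal Q(\dot x,\dot z)\doteq\sum_{\mathcal A}\mu_{\ell,t}\psi_tH_{\ell,t}.$$

The first is diagonal and positive definite on $\mathbb R^T$. The second is positive semidefinite. By (B.3),

$$\mathcal P\le\tfrac{\nu+9}2\mathcal Q\qquad\text{for every tangent direction.} \tag{B.5}$$

We also need a bound on $\mathcal Q$ in coordinate directions. Suppose that, in frame $\ell$, only the coefficients of one active index $i$ move, with $|\dot y_{\ell,g,i}|\le b$ for all $g$. Then

$$\ddot a_{\ell,g,t}\le2b^2a_{\ell,g,i}\big(v_{\ell,t}^{\mathrm T}M_{\ell,g}^{-1}v_{\ell,i}\big)^2\le2b^2u_{\ell,i}\frac{\partial a_{\ell,g,t}}{\partial z_{\ell,i}}.$$

The contribution of frame $\ell$ to $\mathcal Q$ is therefore at most

$$2b^2u_{\ell,i}(J^{\mathrm T}\mu)_{\ell,i}\le2b^2u_{\ell,i}\mu_{\ell,i}. \tag{B.6}$$

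*Step iv) A direction that violates (B.5).* Write $\dot z_{\ell,t}=-2x_tF_{\ell,t}\dot x_t+\zeta_{\ell,t}$. Let $\mathcal Q_1(\dot x)$ be the form $\mathcal Q$ at $\zeta=0$, and let $\mathcal Q_2(\zeta)$ be the form $\mathcal Q$ at $\dot x=0$. Then $\mathcal Q\le2\mathcal Q_1+2\mathcal Q_2$. Put $\mathcal Z(\zeta)\doteq\sum_{\mathcal A}\mu_{\ell,t}\zeta_{\ell,t}^2$.

Since $|g_t-2x_tF_{\ell,t}|\le5$, we can apply (B.6) with $b=5$ to $\mathcal Q_1$, and with $b=1$ to $\mathcal Q_2$. Together with (B.1) and $\sum_\ell\eta_\ell^{1/4}\le3$, this gives

$$\sum_{t\in T}\frac{\mathcal Q_1(e_t)}{\mathcal P(e_t)}\le\frac{25|T|}c,\qquad\sum_{\mathcal A}\frac{\mathcal Q_2(e_{\ell,t})}{\mathcal Z(e_{\ell,t})}\le2\sum_{\mathcal A}u_{\ell,t}\le\frac{6|T|}{125}<\frac{|T|}{16}.$$

The left-hand sides are the sums of the generalized eigenvalues of the pairs $(\mathcal Q_1,\mathcal P)$ and $(\mathcal Q_2,\mathcal Z)$. Fewer than $|T|/2$ eigenvalues of the first pair exceed $50/c$, and fewer than $|T|/2$ of the second exceed $1/8$. Thus each of the inequalities

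$$\mathcal Q_1(\dot x)\le\frac{50}c\mathcal P(\dot x),\qquad\mathcal Q_2(\zeta)\le\frac18\mathcal Z(\zeta)$$

can be enforced by fewer than $|T|/2$ homogeneous linear conditions. The tangent directions form a space of dimension $|T|$, parametrized by $\dot x$. So some tangent direction with $\dot x\ne0$ satisfies both inequalities.

Tangency means $\zeta_{\ell,t}=\psi_t\dot F_{\ell,t}$. By (B.4) and $\psi_tF_{\ell,t}<2$, we get $\mathcal Z\le2\mathcal Q$. Hence

$$\mathcal Q\le\frac{100}c\mathcal P+\frac12\mathcal Q,$$

that is, $\mathcal Q\le200\mathcal P/c$. It follows that

$$\frac{\nu+9}2\mathcal Q\le\frac{100(2k+9)}{1250k}\mathcal P<\mathcal P.$$

This contradicts (B.5). Therefore $T=\emptyset$, and the lemma is proved. ∎
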